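# MAX Features in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bloom features fit MAX functions of $n$-sparse real inputs using $m$ numbers per input, in $O(m)$ time and with error proportional to $1/m$. We give a hash-based feature map for the same function space whose error instead follows the spectrum of the data. It is drawn without seeing the data, and up to subpolynomial factors $m$ is the statistical dimension. When the kernel's eigenvalues decay as $j^{-c}$, the error is $m^{-c+o(1)}$, which is optimal even among features chosen for the dataset. Existing sketches spend time $nm$ per input to reach this accuracy. Ours takes time $m^{1+o(1)}$ once $m\ge n^{6.25}$, and $n^{\omega+o(1)}$ at $m=n^2$, where $\omega$ is the exponent of matrix multiplication. Under the $k$-clique hypothesis, the exponent $\omega$ is optimal for hashed linear sketches that can be decoded as fast as they are computed. Under the hyperclique hypothesis, no such sketch runs in almost linear time for all $n$ and $m$, even with polynomial-time decoding. The algorithm also applies to the Kendall and subsequence kernels.**

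***Keywords*—large-scale learning, kernel sketching, fine-grained complexity**

## I. Fitting MAX Functions with Few Features

A random feature map replaces each input by a short vector on which a linear model can be trained. The map is *oblivious* if it is drawn before any data are seen, so that each input can be compressed on arrival and then discarded. One would like such a map to use as few features as the dataset allows, and to spend about constant time on each feature.

Cutkosky and Boahen [1] introduced a kernel whose functions are linear combinations of MAX functions of real inputs. Each available method for it gives something up. Their Bloom features take $O(m)$ time, but the error can remain of order $1/m$ even on a dataset of constant rank. Random Fourier features [2], including recent near-linear-time versions [3], require a shift-invariant kernel. Nyström and leverage score sampling [4], [5] use almost the fewest possible features, but they are not oblivious. Tensor sketches [6], [7] are oblivious, and that of Ahle et al. [7] has almost optimal size. However, it processes one tensor product at a time. A real input with $n$ non-zero components has $n$ level sets, each contributing its own product, so the cost is $nm$.

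We present an oblivious map of almost optimal size that processes all level sets together, at the cost of multiplying a $\sqrt m\times n$ matrix by an $n\times\sqrt m$ matrix when $n\le\sqrt m$. To our knowledge it is the first such map to beat time $nm$ by a polynomial factor. For $m\ge n^{6.25}$ it has the speed of Bloom features, up to a subpolynomial factor. We also give evidence that the matrix product cannot be avoided.

We call the resulting vectors *sparse-grid features* (Definition A.3). They hash the interactions among the components of $x$ into tables of every possible shape, following Smolyak's sparse grids for numerical integration [8].

Section II explains the construction. Section III gives its consequences and the lower bounds. Formal statements and proofs are in the appendix.

## II. Sparse-Grid Features

The kernel of [1] is $K(x,y)=\mathbb E[\max_{i\in A}x_i\cdot\max_{i\in A}y_i]$, where $A$ is a random set of density about $1/n$. For a dataset of size $N$, let $\mathbf K$ be the Gram matrix divided by $N$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The *statistical dimension*
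$$s_\lambda=\sum_j\frac{\mu_j}{\mu_j+\lambda}$$
measures how many directions matter at error level $\lambda$. It is at most $1/\lambda$ and is often far smaller. Our map uses about $s_\lambda/\epsilon^2$ features, and these determine $\mathbf K+\lambda I$ to within a factor $1\pm\epsilon$ (Theorem A.7). The construction has three parts.

First, we cancel hash collisions across tables. The order-$r$ interactions of $x$ form a tensor with $r$ indices. We hash each index separately with a CountSketch [9], which gives an $r$-dimensional table, as in [10]. One table with $S$ cells is inaccurate, because interactions that differ in a single index collide too often. We therefore use all shapes, with nested hash functions, and combine them by inclusion-exclusion. For $r=2$ we add the estimates from the tables of shape $1\times S,\ 2\times S/2,\ \dots,\ S\times1$ and subtract those from the tables with $S/2$ cells. The variance falls to $S^{-1+o(1)}$ (Lemma A.8). This combination rule is Smolyak's, and it also underlies multi-index Monte Carlo [11].

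Second, we fill each table by matrix multiplication. Since the indices are hashed separately, we can divide them into two groups, each with at most $\sqrt S$ cells, and one remaining index. Consecutive level sets differ in a single coordinate, which makes the remaining index cheap (Theorem A.5).

Third, we turn the variance bound into a spectral bound. We discard the large eigenvalues of independent estimates, in the manner of Minsker [12], and refine a preconditioner over several rounds, as in [13]. The outcome is an $m\times m$ matrix $M$ that serves as the inner product on the features. It is computed from the features' second moments alone. The sketch of [7] needs no such matrix, and neither do we when the task is least-squares fitting.

TABLE I
Methods for the MAX Kernel, Omitting Subpolynomial Factors

| Method | Size $m$ for error $\lambda$ | Time per input | Oblivious |
|---|---|---|---|
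| Bloom [1] | can be $\Omega(1/\lambda)$ | $m$ | Yes |
| Nyström [4] | $s_\lambda$ | $m$ kernel evaluations | No |
| Tensor sketch [7] | $s_\lambda$ | $nm$ | Yes |
| Sparse grid, $m\ge n^{6.25}$ | $s_\lambda$ | $m$ | Yes |
| Sparse grid, $m\ge n^2$ | $s_\lambda$ | $mn^{\omega-2}\le mn^{0.372}$ | Yes |
| Sparse grid, $m\le n^2$ | $s_\lambda$ | $nm^{(\omega-1)/2}\le nm^{0.686}$ | Yes |

## III. Consequences and Limits

### A. Function-Fitting

One draw of our map fits all unit-norm functions of the kernel's space at once. With about $k$ features, the mean squared error is at most $\frac1k\sum_{j>k}\mu_j$ (Corollary A.9). The eigenvalues sum to at most one, so this is the rate of Bloom features multiplied by the tail of the spectrum. For polynomially decaying spectra it matches kernel PCA up to a subpolynomial factor. The gain can be as large as possible: there are datasets on which Bloom features need $m=\Omega(1/\lambda)$ and ours need $m=\lambda^{-o(1)}$ (Proposition A.10).

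### B. Rankings and Strings

The Kendall kernel on rankings [14] and the subsequence kernel on strings [15] are also built from tensors that grow one symbol at a time. The same size and time bounds hold for them (Proposition A.11).

### C. Why Matrix Multiplication Appears

A binary input has one level set, and [7] sketches it in almost linear time. A real input can encode many unrelated vectors in its level sets, and its sketch then reveals their moment tensor. This is enough to find cliques.

We deduce two lower bounds (Theorem A.13). At $m=n^2$, the $k$-clique hypothesis makes our exponent $\omega$ optimal for sketching together with decoding. The hyperclique hypothesis rules out time $nm^{1/12-\zeta}+\mathrm{poly}(m)$ for every $\zeta>0$. Both bounds concern linear sketches that see coordinates only through their hash values and are evaluated exactly even when those values collide. This class contains our sketch and those of [6], [7]. The bounds do not cover arbitrary feature maps.

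## IV. Conclusions

MAX functions of real inputs can be fitted with an oblivious map of almost optimal size. The map takes almost linear time when $m\ge n^{6.25}$, and would do so for all $m\ge n^2$ if $\omega=2$. For hashed linear sketches with equally fast decoding, the $k$-clique hypothesis makes $\omega=2$ necessary for this as well.

These results are asymptotic. The subpolynomial factors are large, and we have run no experiments. For $m$ much smaller than $n$, a gap remains between our upper and lower bounds.

## References

[1] A. Cutkosky and K. Boahen. Bloom features.

[2] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[3] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[4] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NIPS*, 2017.

[5] D. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. In *ICML*, 2022.

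[6] N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*, 2013.

[7] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

[8] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148, 1963.

[9] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[10] Y. Shi and A. Anandkumar. Higher-order count sketch: dimensionality reduction that retains efficient tensor operations. Preprint, 2019.

[11] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 132, 2016.

[12] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46, 2018.

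[13] M. Li, G. Miller, and R. Peng. Iterative row sampling. In *FOCS*, 2013.

[14] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. In *ICML*, 2015.

[15] H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *JMLR*, 2, 2002.

[16] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In *SODA*, 2024.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[18] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26, 1985.

[19] A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. In *FOCS*, 2015.

[20] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *SODA*, 2018.

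## Appendix

Time counts arithmetic operations, comparisons and hash evaluations. Inputs lie in $[0,1]^d$ and have at most $n\le d$ non-zero components.

**Definition A.1. MAX Kernel** *Let $A\subseteq[d]$ contain each coordinate independently with probability $p$, and set*
$$K(x,y)=\mathbb E\Big[\max_{i\in A}x_i\cdot\max_{i\in A}y_i\Big],$$
*where an empty maximum is $0$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Write $\beta=1-p=e^{-\gamma}$, and assume $\gamma n\le1$.*

This is the kernel of [1, Theorem A.8]. The number of hash functions prescribed there gives $\gamma n\approx\ln2$.

**Proposition A.2. Expansion** *For binary $u$ with $|u|$ ones, put*
$$\psi_0(u)=1-\beta^{|u|},\qquad \psi_r(u)=\beta^{|u|}\sqrt{\gamma^r/r!}\;u^{\otimes r}\quad(r\ge1).$$
*Let $x_{i_1}\ge\dots\ge x_{i_n}$ be the $n$ largest components of $x$, and set $x_{i_{n+1}}=0$. Define*
$$u_v=e_{i_1}+\dots+e_{i_v},\qquad \Psi_r(x)=\sum_{v=1}^n(x_{i_v}-x_{i_{v+1}})\,\psi_r(u_v),\qquad \Psi=\bigoplus_{r\ge0}\Psi_r .$$
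*Then $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Moreover $\|\Psi(x)\|\le1$ and $\sum_{r>q}\|\Psi_r(x)\|^2\le1/(q+1)!$.*

*Proof:* For binary $u,u'$, inclusion-exclusion gives
$$K(u,u')=1-\beta^{|u|}-\beta^{|u'|}+\beta^{|u\vee u'|}=(1-\beta^{|u|})(1-\beta^{|u'|})+\beta^{|u|+|u'|}\big(e^{\gamma\langle u,u'\rangle}-1\big).$$
This equals $\sum_r\langle\psi_r(u),\psi_r(u')\rangle$. The identity extends to real inputs because
$$\max_{i\in A}x_i=\sum_v(x_{i_v}-x_{i_{v+1}})\max_{i\in A}(u_v)_i.$$

The weights in this sum are non-negative and total at most one, so it suffices to prove the norm bounds for binary $u$. The first is $K(u,u)\le1$. For the second, put $a=\gamma|u|\le1$. The tail is $e^{-2a}\sum_{r>q}a^r/r!\le1/(q+1)!$. ■

**Definition A.3. Sparse-Grid Features** *Fix $N\ge2$, $\epsilon,\delta\in(0,\frac12]$, $\lambda\in(0,1]$ and $1\le s\le1/\lambda$. Put $\eta=\epsilon/7$. Let $q$, and then $b$, be the least non-negative integers with*
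$$(q+1)!\ge\frac1{\eta\lambda},\qquad S:=2^b\ge9^q\binom{b+q}{q}s .$$
*For each $a\in[q]$, draw a pairwise independent uniform hash $h_a:[d]\to\{0,1\}^b$ and 4-wise independent uniform signs $\sigma_a:[d]\to\{\pm1\}$, all independently. For $0\le l\le b$, let $G_{a,l}$ be the $2^l\times d$ matrix whose $i$th column has the single non-zero entry $\sigma_a(i)$, in the row named by the first $l$ bits of $h_a(i)$.*

*A shape of order $r$ is a vector $\ell\in\mathbb Z_{\ge0}^r$ with $|\ell|=\sum_a\ell_a\le b$. Let $\Pi_r$ stack the matrices $G_{1,\ell_1}\otimes\dots\otimes G_{r,\ell_r}$ over all shapes of order $r$. Let $\Pi_0=1$ and $\Pi=\bigoplus_{r\le q}\Pi_r$. Finally, put*
$$J=\lceil\log_2(2/\lambda)\rceil+1,\qquad T=\lceil27\eta^{-2}\ln(2NJ/\delta)\rceil .$$
*The vector $\phi(x)\in\mathbb R^m$ concatenates $\Pi\Psi_{\le q}(x)$ over $JT$ independent copies of $\Pi$.*

Below, $\kappa$ denotes any factor of the form $(\epsilon\lambda)^{-o(1)}$ as $\epsilon\lambda\to0$. It does not depend on $n$, $d$ or $N$.

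**Proposition A.4. Memory** *We have $S\le\kappa s$ and $m\le\kappa s\epsilon^{-2}\log(N/\delta)$. The map is specified by $2qJT$ hash functions of constant independence.*

*Proof:* Let $L=\ln(1/(\eta\lambda))$, so that $q=\Theta(L/\log L)$. Evaluating $\sum_b\binom{b+q}qy^b=(1-y)^{-q-1}$ at $y=2^{-1/2}$ gives $\binom{b+q}q\le4^{q+1}2^{b/2}$. Hence $b=O(q+\log s)=O(L)$, and
$$9^q\binom{b+q}q\le\big(9e(1+b/q)\big)^q=\exp\!\big(O(L\log\log L/\log L)\big).$$
By the minimality of $b$, $S$ is at most $2s$ times this quantity. Each copy of $\Pi$ has at most $(q+1)\binom{b+q}q$ shapes, each with at most $S$ rows. ■

Let $\omega(\nu)$ be the exponent of multiplying a $t\times t^\nu$ matrix by a $t^\nu\times t$ matrix, so that $\omega=\omega(1)$. Cutting into square blocks shows $\omega(\nu)\le2+\nu(\omega-2)$ for $\nu\le1$. It is known that $\omega<2.372$ and $\omega(0.32)=2$ [16].

**Theorem A.5. Computation** *The vector $\phi(x)$ can be computed in time $O(n\log n)+\kappa\epsilon^{-2}\log(N/\delta)\,\tau$, where*
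$$\tau=\begin{cases}s^{\omega(\nu)/2}&\text{if }n\le s^{\nu/2},\text{ for any fixed }\nu\in[0,1],\\ n\,s^{(\omega-1)/2}&\text{if }n\ge\sqrt s.\end{cases}$$
*In particular, $\tau=s$ when $s\ge n^{6.25}$, and $\tau=n^\omega$ when $s=n^2$.*

*Proof:* After sorting $x$, we know scalars $c_v$ with $\Psi_r(x)=\sum_vc_vu_v^{\otimes r}$ for each $r\ge1$. There are only $\kappa$ shapes per copy, so it suffices to treat one. We may assume $|\ell|=b$, since a smaller table is obtained from a larger one by adding cells.

Put $m_a=2^{\ell_a}$, and relabel the indices so that $m_1\ge\dots\ge m_r$. Let $p_{a,v}=G_{a,\ell_a}u_v$ and $p_{a,0}=0$. The increment $g_{a,v}=p_{a,v}-p_{a,v-1}$ is a signed standard basis vector. We must compute
$$\sum_vc_v\;p_{1,v}\otimes\dots\otimes p_{r,v}.$$

Let $t\ge1$ be least such that $Z=m_{t+1}\cdots m_r\le\sqrt S$. Define the suffix sums
$$y_l=\sum_{v\ge l}c_v\;p_{t+1,v}\otimes\dots\otimes p_{r,v}\in\mathbb R^Z .$$
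Telescoping the first $t$ factors shows that the table equals
$$\sum_{a=1}^t\sum_{l=1}^n p_{1,l}\otimes\dots\otimes p_{a-1,l}\otimes g_{a,l}\otimes p_{a+1,l-1}\otimes\dots\otimes p_{t,l-1}\otimes y_l .$$

Fix $a\le t$. The minimality of $t$ gives $m_aZ\ge m_tZ>\sqrt S$. Hence the product of the $t-1$ factors of type $p$ has dimension $S/(m_aZ)<\sqrt S$. These products and the $y_l$ can be formed, for all $l$, in time $O(rn\sqrt S)$. After reordering the indices, the sum over $l$ has the form treated in Lemma A.6.

If $n>\sqrt S$, we apply that lemma with $\nu=1$ to $\lceil n/\lfloor\sqrt S\rfloor\rceil$ batches of terms. The stated bounds follow from $s\le S\le\kappa s$ and $s\le1/\lambda$. ■

**Lemma A.6.** *Suppose $PQZ=S$, with $P,Z\le\sqrt S$, and $n\le S^{\nu/2}$ for a fixed $\nu\in[0,1]$. Given $z_l\in\mathbb R^P$, signed standard basis vectors $g_l\in\mathbb R^Q$, and $y_l\in\mathbb R^Z$, we can compute $\sum_{l\le n}z_l\otimes g_l\otimes y_l$ in time $S^{\omega(\nu)/2+o(1)}$.*

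*Proof:* Group the terms by the position of the non-zero entry of $g_l$. Cut the groups into chunks of at most $w=\lceil n/Q\rceil$ terms. There are at most $2Q$ chunks. Each adds the product of a $P\times w$ matrix and a $w\times Z$ matrix to one slice of the answer.

Let $\xi=\min(P,Z)$. Then $\sqrt S/Q\le\xi\le\sqrt S$, and so $n/Q\le(\sqrt S/Q)^\nu\le\xi^\nu$. Each chunk therefore splits into at most $2PZ/\xi^2$ products of format $\xi\times\lceil\xi^\nu\rceil\times\xi$. For any fixed $\zeta>0$, the total cost is
$$O\big(S\,\xi^{\omega(\nu)+\zeta-2}\big)=O\big(S^{(\omega(\nu)+\zeta)/2}\big).\qquad■$$

**Theorem A.7. Spectral Approximation** *Fix inputs $x^1,\dots,x^N$. Let $\mathbf K_{ij}=K(x^i,x^j)/N$, and let $\Phi$ have columns $\phi(x^i)/\sqrt N$. Suppose $\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1}\le s$. There is an explicit procedure that takes only $\Phi\Phi^\top$ and returns a positive semidefinite matrix $M$ such that, with probability at least $1-\delta$,*
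$$(1-\epsilon)(\mathbf K+\lambda I)\preceq\Phi^\top M\Phi+\lambda I\preceq(1+\epsilon)(\mathbf K+\lambda I).$$

*Proof:* We first estimate the Gram matrix relative to a known upper bound, and then use the estimate to tighten that bound.

Let $V$ have columns $\Psi_{\le q}(x^i)/\sqrt N$, and put $\mathbf K'=V^\top V$. Bounding norms by traces, Proposition A.2 gives $\mathbf K\preceq I$ and $0\preceq\mathbf K-\mathbf K'\preceq\eta\lambda I$. In particular, the statistical dimension of $\mathbf K'$ is at most $s$.

Suppose we know a matrix $B\succeq\mathbf K'+\lambda I$. Then $U=VB^{-1/2}$ satisfies $\|U\|\le1$ and $\|U\|_F^2\le s$. Take a fresh copy of $\Pi$, and let $R=\Pi^\top D\Pi$ be as in Lemma A.8. The matrix
$$Y=B^{-1/2}(\Pi V)^\top D(\Pi V)B^{-1/2}=U^\top RU$$
is computable from $B$ and the features, and its mean is $U^\top U$. For a unit vector $z$, the lemma gives
$$\mathbb E\|(Y-\mathbb EY)z\|^2=\sum_j\mathbb E\langle Ue_j,(R-I)Uz\rangle^2\le\|U\|_F^2/s\le1.$$
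Hence $\mathbb EY^2\preceq2I$.

Form $Y^\circ$ by setting to zero every eigenvalue of $Y$ whose absolute value exceeds $4/\eta$. Then $\pm(Y-Y^\circ)\preceq\eta Y^2/4$, so $\|\mathbb EY^\circ-\mathbb EY\|\le\eta/2$.

We now use the matrix Bernstein inequality [17]. Consider $T$ independent centered symmetric $N\times N$ matrices, each with norm at most $c$ and second moment at most $vI$. Their average has norm at least $\theta$ with probability at most $2N\exp(-T\theta^2/(2v+2c\theta/3))$.

Apply this to copies of $Y^\circ-\mathbb EY^\circ$, with $c=8/\eta$, $v=2$ and $\theta=\eta/2$. The failure probability is at most $2Ne^{-T\eta^2/27}\le\delta/J$. Otherwise,
$$\widehat K=B^{1/2}\Big(\frac1T\sum_{t=1}^TY_t^\circ\Big)B^{1/2}\quad\text{satisfies}\quad\pm(\widehat K-\mathbf K')\preceq\eta B. \tag{1}$$

Start with $B_0=2I$. For $j=0,\dots,J-1$, compute $\widehat K_j$ from $B_j$ using $T$ fresh copies, and set $B_{j+1}=\widehat K_j+\eta B_j+\lambda I$. With probability at least $1-\delta$, (1) holds in every round. Then
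$$\mathbf K'+\lambda I\preceq B_{j+1}\preceq\mathbf K'+\lambda I+\tfrac12B_j .$$
By induction $B_j\preceq2(\mathbf K'+\lambda I)+2^{1-j}I$, and so $B_{J-1}\preceq3(\mathbf K'+\lambda I)$.

The last estimate therefore satisfies $\pm(\widehat K_{J-1}-\mathbf K')\preceq3\eta(\mathbf K'+\lambda I)$. In particular, its eigenvalues are at least $-3\eta\lambda$. Its positive part $\widehat K_+$ thus obeys
$$\pm(\widehat K_+-\mathbf K)\preceq7\eta(\mathbf K+\lambda I).$$

It remains to define $M$. The range of $Y^\circ$ lies in that of $Y$, so each $\widehat K_j$ has its range in the row space of $\Phi$. Hence $\widehat K_+=\Phi^\top M\Phi$ for $M=(\Phi^+)^\top\widehat K_+\Phi^+$. Each $B_j$ preserves this row space and is a scalar on its complement. The whole computation can therefore be done in the basis of right singular vectors of $\Phi$. There it uses matrices of size at most $m\times m$ and requires only $\Phi\Phi^\top$. ■

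**Lemma A.8. Cancellation of Collisions** *Let $D$ be the diagonal matrix whose entry on the rows of a shape $\ell$ of order $r$ is*
$$\sum_{E\subseteq[r]:\ |\ell|+|E|\le b}(-1)^{|E|}.$$
*Then $R=\Pi^\top D\Pi$ satisfies $\mathbb ER=I$. Moreover, for all fixed $f,g$,*
$$\mathbb E\langle f,(R-I)g\rangle^2\le\|f\|^2\|g\|^2/s .$$

*Proof:* The block of order $0$ is exact. Consider the block $R_r$ of order $r\ge1$. Put $H_{a,l}=G_{a,l}^\top G_{a,l}$ and $H_{a,-1}=0$. Expanding the product below and collecting terms shows that
$$R_r=\sum_{|\ell|\le b}\ \bigotimes_{a=1}^r\big(H_{a,\ell_a}-H_{a,\ell_a-1}\big).$$

Fix tuples $\mathbf i,\mathbf j\in[d]^r$, and let $C=\{a:i_a\ne j_a\}$. For $a\in C$, let $t_a\in\{1,\dots,b,\infty\}$ be the first position at which $h_a(i_a)$ and $h_a(j_a)$ differ. The $(i_a,j_a)$ entry of $H_{a,l}-H_{a,l-1}$ is
$$\mathbf 1[l=0]\quad\text{if }a\notin C,\qquad \sigma_a(i_a)\sigma_a(j_a)\big(\mathbf 1[l=0]-\mathbf 1[l=t_a]\big)\quad\text{if }a\in C.$$
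Consequently $(R_r)_{\mathbf{ij}}=\chi\rho$, where
$$\chi=\prod_{a\in C}\sigma_a(i_a)\sigma_a(j_a),\qquad\rho=\sum_{E\subseteq C}(-1)^{|E|}\,\mathbf 1\Big[\sum_{a\in E}t_a\le b\Big].$$
So the diagonal entries equal $1$, and the other entries have mean zero.

Let $C\neq\emptyset$. If $\sum_{a\in C}t_a\le b$, then every indicator in $\rho$ equals one, and $\rho=0$. The $t_a$ are independent, with $\mathbb P(t_a=k)=2^{-k}$ for $k\le b$. Their sum therefore exceeds $b$ with the same probability that $b$ fair coins show fewer than $|C|$ heads. This gives
$$\mathbb E\rho^2\le4^{|C|}\,2^{-b}\sum_{k<|C|}\binom bk\le\frac{4^{|C|}}S\binom{b+q}q. \tag{2}$$

Now let $f,g$ be tensors of order $r$. Write $f_{\mathbf i_C}$ for the slice of $f$ obtained by fixing the indices in $C$. Both $\chi$ and $\rho$ depend only on $(\mathbf i_C,\mathbf j_C)$, so
$$\langle f,(R_r-I)g\rangle=\sum_{C\ne\emptyset}\ \sum_{\mathbf i_C,\mathbf j_C}\chi\rho\,\langle f_{\mathbf i_C},g_{\mathbf j_C}\rangle ,$$
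where the inner sum is over pairs that differ at every index of $C$.

Condition on the $h_a$. By 4-wise independence, two of the signs $\chi$ are orthogonal unless they have the same $C$ and the same unordered pairs $\{i_a,j_a\}$. Each such class contains $2^{|C|}$ terms. Applying Cauchy–Schwarz within each class, and then (2), we obtain
$$\mathbb E\langle f,(R_r-I)g\rangle^2\le\sum_{C}\frac{8^{|C|}}S\binom{b+q}q\sum_{\mathbf i_C,\mathbf j_C}\|f_{\mathbf i_C}\|^2\|g_{\mathbf j_C}\|^2\le\frac{9^r}S\binom{b+q}q\|f\|^2\|g\|^2 .$$
This is at most $\|f\|^2\|g\|^2/s$ by the choice of $b$. For general $f$ and $g$, apply the triangle inequality in $L^2$ across orders, and use $\sum_r\|f_r\|\|g_r\|\le\|f\|\|g\|$. ■

**Corollary A.9. Function-Fitting** *Take $\epsilon=\frac12$. On the event of Theorem A.7, every $f\in\mathcal H$ has a weight vector $w$ with*
$$\frac1N\sum_i\big(f(x^i)-\langle w,\phi(x^i)\rangle\big)^2\le\lambda\|f\|_{\mathcal H}^2 .$$
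*If $\lambda\ge\frac1k\sum_{j>k}\mu_j$, one may take $s=\min(2k,1/\lambda)$. Conversely, for any $m$ features, some $f$ with $\|f\|_{\mathcal H}\le1$ has error at least $\mu_{m+1}$.*

*Proof:* Let $y_i=f(x^i)/\sqrt N$, and let $z$ be a unit vector with $\Phi z=0$. The theorem gives $z^\top\mathbf Kz\le\lambda$. Hence $\langle z,y\rangle^2\le\|f\|_{\mathcal H}^2\,z^\top\mathbf Kz\le\lambda\|f\|_{\mathcal H}^2$. This bounds the squared distance from $y$ to the row space of $\Phi$.

The choice of $s$ is valid because $s_\lambda\le k+\lambda^{-1}\sum_{j>k}\mu_j$ and $s_\lambda\le\operatorname{tr}\mathbf K/\lambda\le1/\lambda$.

For the converse, suppose $\mu_{m+1}>0$. Some unit vector $z$ in the span of the top $m+1$ eigenvectors is orthogonal to all $m$ features. The unit-norm multiple of $\sum_iz_iK(x^i,\cdot)$ then has $\langle z,y\rangle^2=z^\top\mathbf Kz\ge\mu_{m+1}$. ■

For example, suppose $\mu_j=\Theta(j^{-c})$ with $c>1$, and $N$ is polynomial in $k$. Then $m=k^{1+o(1)}$ features give error $O(k^{-c})$, and the exponent $c$ is optimal.

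**Proposition A.10. The Limit of Bloom Features** *Fix $F\le n$. Let the dataset consist of the $2^F$ binary vectors supported on $[F]$, so that $s_\lambda\le2^F$ for all $\lambda$. Take $m\le p^{-F}/2$ features $\max_{i\in A_j}x_i$, where each $A_j$ is distributed as in Definition A.1. With probability at least $\frac12$, some $f$ with $\|f\|_{\mathcal H}\le1$ has mean squared error at least $p^F/(e^24^FF!)$.*

*Proof:* With probability at least $1-mp^F$, no $A_j$ contains $[F]$. Then every feature ignores one of the $F$ variables, and so is orthogonal to their parity on the dataset.

Let $f$ be coordinate $(1,\dots,F)$ of $\Psi_F$. On the dataset it equals $a\,x_1\cdots x_F$, where $a^2=\beta^{2F}\gamma^F/F!\ge p^F/(e^2F!)$. Its correlation with parity has magnitude $a2^{-F}$, so its error is at least $a^24^{-F}$. ■

**Proposition A.11. Rankings and Strings** *Let $r\le q$. Theorems A.5 and A.7 also hold for strings $i_1\cdots i_n$ with the subsequence feature vector*
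$$\binom nr^{-1}\sum_{l_1<\dots<l_r}e_{i_{l_1}}\otimes\dots\otimes e_{i_{l_r}},$$
*and for the Kendall kernel on rankings of $n$ items.*

*Proof:* Theorem A.7 uses only the norm bounds of Proposition A.2, and these hold here.

For the time bound, consider a shape with sides $m_1,\dots,m_r$ and $|\ell|=b$. Let $a$ be least with $m_1\cdots m_a>\sqrt S$. Summing over $l=l_a$ writes the unnormalized table as $\sum_lz_l\otimes g_{a,l}\otimes y_l$. Here $z_l$ is the hashed sum over subsequences of length $a-1$ before position $l$, and $y_l$ is the hashed sum over those of length $r-a$ after it. Both have dimension at most $\sqrt S$. One forward pass and one backward pass, each maintaining these sums for all shorter lengths, compute them in time $O(rn\sqrt S)$. Now apply Lemma A.6.

The Kendall feature vector is the unnormalized order-2 vector of the ranking, minus that of its reversal, divided by $\sqrt{n(n-1)}$. It has norm one, so the same argument applies. ■

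**Definition A.12. Hashed Linear Sketches** *A hashed linear sketch of order $F$ and capacity $s$ is a random matrix $\Pi$ whose column $(i_1,\dots,i_F)$ has the form $\pi(h(i_1),\dots,h(i_F))$, together with two algorithms.*

- *The encoder is given the pairs $(h(i),x_i)$ for the non-zero components of $x$, and returns $\Pi\Psi_F(x)$. It must do so for every list of hash values, including lists with repeats.*
- *The decoder is given $w$ with $w^F\le s$, and the vector $\Pi z$, where $z$ is any fixed tensor supported on $[w]^F$. It returns $z$ with probability at least $2/3$.*

Suppose a sketch has $\mathrm{poly}(s)$ explicit rows and is injective on each fixed $s$-dimensional subspace with probability $2/3$. Then Gaussian elimination decodes it in time $\mathrm{poly}(s)$. This covers [6], [7].

The copies of our $\Pi_F$, with $\lambda=1/s$ and constant $F,N,\epsilon,\delta$, can be decoded in time $s^{1+o(1)}$. Indeed, for large $s$ there is a shape whose sides all lie in $[2Fw,4Fw)$. In that shape, each tuple of $[w]^F$ is alone in its cell with probability at least $\frac12$. There are more than $\log_2(3s)$ copies, so with probability at least $2/3$ every entry of $z$ can be read from one of them.

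We use two standard hypotheses, for randomized algorithms in our cost model. The *$k$-clique hypothesis* [19] says that the exponent of the algorithm of [18] is optimal: there is no $c<\omega$ for which $k$-cliques in $t$-vertex graphs can be detected in time $O(t^{ck/3})$ for infinitely many $k$. The *hyperclique hypothesis* [20] says that for no $k>3$ and $\zeta>0$ can $k$-cliques in 3-uniform hypergraphs on $t$ vertices be detected in time $O(t^{k-\zeta})$.

**Theorem A.13. Lower Bounds**

*(a) Let $c\ge2$. Suppose that for every $F$ there are hashed linear sketches of capacity $s=n^2$ whose encoder and decoder run in time $O(n^c)$. Then the $k$-clique hypothesis implies $c\ge\omega$. Sparse-grid features achieve every $c>\omega$.*

*(b) Under the hyperclique hypothesis, there is no $\zeta>0$ for which hashed linear sketches of order $4$ can be encoded and decoded in time $O(ns^{1/12-\zeta})+\mathrm{poly}(s)$.*

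*Proof:* (a) Let $F$ be even and $k=3F/2$. Take a graph on $t$ vertices. For each clique $v$ of size $F/2$, let $u_v\in\{0,1\}^t$ indicate its common neighbors. The graph has a $k$-clique exactly when $\sum_vu_v^{\otimes F}$ has a positive entry indexed by an $F$-clique.

Lemma A.14 computes this tensor with $n=(F+1)t^{F/2+1}$, and the capacity suffices since $t^F\le n^2$. The total time is $O(n^c)=O(t^{ck/3+c})$. Letting $k$ grow gives $c\ge\omega$. The upper bound follows from Theorem A.5 and the decoder described above.

(b) We may assume $\zeta<1/12$. Take a 3-uniform hypergraph on $t$ vertices. For each clique $v$ of size $k-4$, let $u_v\in\{0,1\}^{t^3}$ indicate the ordered triples that extend $v$ to a clique of size $k-1$.

Four vertices extend $v$ to a $k$-clique exactly when all four of their triples lie in the support of $u_v$. This is because every set of at most three vertices omits one of the four. Hence $\sum_vu_v^{\otimes4}$ reveals whether a $k$-clique exists.

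Lemma A.14 computes this tensor with $s=t^{12}$ and $n=5t^{k-1}$. The total time is $O(t^{k-12\zeta})+t^{O(1)}$, where the last exponent does not depend on $k$. For large $k$ this contradicts the hypothesis. ■

**Lemma A.14. Moments from Level Sets** *Let $u_1,\dots,u_Q\in\{0,1\}^w$, with $w^F\le s$ and $F$ fixed. Put $n=(F+1)Qw$. Then $\sum_vu_v^{\otimes F}$ can be computed, with probability at least $2/3$, using two encoder calls on $n$-sparse inputs, one decoder call, and $O(n)$ further operations.*

*Proof:* Build a list of $n$ hash values in blocks numbered $j=0,\dots,(F+1)Q-1$. Assign $F+1$ consecutive blocks to each $v$. Every block assigned to $v$ lists each of $h(1),\dots,h(w)$ once, beginning with those in the support of $u_v$. Treat the list as the hash values of $n$ distinct coordinates.

Consider the prefix of the list that ends just after the support of $u_v$ in block $j$. It contains $j+(u_v)_i$ copies of the entry $h(i)$. Columns of the sketch depend only on hash values, so the $F$th tensor power of this prefix's indicator has sketch
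$$\Pi\,(j\mathbf 1+u_v)^{\otimes F},$$
where $\mathbf 1$ is the indicator of $[w]$.

This expression is a polynomial in $j$ of degree at most $F$. Let $c_j$ be the Lagrange weights that evaluate such a polynomial at $0$ from its values at the $F+1$ blocks assigned to $v$. Weighting all the prefixes by the $c_j$ gives $\Pi\sum_vu_v^{\otimes F}$.

By the formula for $\Psi_F$ in Proposition A.2, any non-negative weights on the non-empty prefixes are realized, up to a common known scale, by a non-increasing input in $[0,1]^n$. The empty prefix contributes zero. Call the encoder once for the positive weights and once for the negative weights. Then rescale, subtract and decode. ■
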